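# The least number of auxiliary states in second order tests for bang–bang control problems with mixed boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maurer and Osmolovskii (2003) test the positive definiteness of the quadratic form of a bang–bang extremal by means of a linear matrix differential equation with jumps. For mixed boundary conditions this test can fail although the form is positive definite. The classical remedy is to double the number $n$ of states. We determine how many auxiliary states with zero adjoint variables are really needed. Suppose that the multiplier is normal, the switchings are regular, the endpoint variations form a subspace, and the form is positive definite. Then the least number equals the maximum, over the unit circle, of the index plus nullity of the twisted forms of Bott type. The construction attaining this bound uses the non-displaceability of the real projective space from the Clifford torus. In the worst case the number is $0$ for separated boundary conditions, $2\lfloor n/2\rfloor$ for periodic conditions on a fixed interval, and $n$ in general.

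**Keywords:** bang–bang control, second order sufficient conditions, $Q$-transformation, mixed boundary conditions, index function, Clifford torus.

## 1. Introduction

Second order sufficient conditions for bang–bang controls ask that a quadratic form $\Omega$ be positive definite on a critical cone, see Milyutin, Osmolovskii (1998) and, for an approach through the switching times, Agrachev, Stefani, Zezza (2002). Maurer, Osmolovskii (2004) made this requirement verifiable for time-optimal problems, using a symmetric $n\times n$ matrix $Q(t)$ that turns $\Omega$ into a sum of squares. Maurer, Osmolovskii (2003) extended the method to boundary conditions that couple the two endpoints arbitrarily; see also Osmolovskii, Maurer (2012). We call it the *$Q$-test*.

For jointly varying endpoints, the usual route to a test that is also necessary is to adjoin $n$ constant states which copy one endpoint. This separates the boundary conditions and leads to matrix equations of size $2n$. We refer to Hilscher, Zeidan (2004) for discrete quadratic functionals, and to Agrachev, Baranzini, Beschastnyi (2023) for index formulas under general boundary conditions. In Hamilton–Jacobi theory, the bipositional functions of Dykhta, Sorokin (2011) serve the same purpose. Frequency conditions have long been used in periodic control, see Bittanti, Fronza, Guardabassi (1973). We know of no result that says how many of the $n$ additional states a given problem requires.

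This paper answers that question. Following the idea of Bott (1956) for closed geodesics, we insert a factor $z$, $|z|=1$, into the terminal condition of the variations. Let $\nu(z)$ be the number of nonpositive eigenvalues of the resulting Hermitian form. Assume that the multiplier is normal, the switchings are regular, the endpoint variations form a subspace, and $\Omega$ is positive definite. We prove that the least number of auxiliary states with which the $Q$-test succeeds is
$$\nu^*=\max_{|z|=1}\nu(z).$$
In the lower bound the auxiliary states may have their own controlled dynamics, provided that their adjoint variables vanish and the original endpoint data are retained (Definition 3.2). For the upper bound, constant states equal to suitable linear combinations of the endpoint coordinates are enough.

The case $\nu^*=0$ is an application of the Kalman–Yakubovich–Popov lemma, for which we use the argument of Rantzer (1996). The difficulty for $\nu^*>0$ is that the nonpositive directions move with $z$ and may span the whole space. Nevertheless, $\nu^*$ fixed real linear conditions must remove all of them. We obtain these conditions from a min–max theorem for the matrices $R+zS+z^{-1}S^T$, which appears to be new. The closest result known to us is that of Li, Sze (2008) on higher rank numerical ranges, which concerns scalar compressions. Our proof uses a Lagrangian intersection theorem. Idel, Wolf (2015) applied a theorem of this kind to another matrix problem, the scaling of unitary matrices.

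Section 2 recalls the quadratic form and the $Q$-test. Section 3 introduces the twisted forms and proves the lower bound. The min–max theorem is proved in Section 4. Section 5 contains the main result and its consequences for special boundary conditions. Three examples in Section 6 show that the bounds are attained and that one auxiliary state can serve arbitrarily many independent blocks.

## 2. Bang–bang control problems and the $Q$-test

### 2.1. The problem and the standing assumptions

Let $x\in\mathbb R^n$ and $p=(t_0,x(t_0),t_1,x(t_1))$. We study the problem
$$\text{minimize}\quad J(p)+\int_{t_0}^{t_1}f_0(t,x,u)\,dt \tag{1}$$
subject to
$$\dot x=f(t,x,u),\qquad u\in U,\qquad F(p)\le0,\qquad K(p)=0. \tag{2}$$
The data are of class $C^2$, the functions $f_0,f$ are affine in $u$, and $U$ is a convex polyhedron. Put
$$H=f_0+\psi f,\qquad \sigma=H_u,\qquad l=J+\alpha F+\beta K,$$
where $\psi,\alpha,\beta$ are row vectors. Thus the cost multiplier equals one.

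Fix an admissible trajectory $\mathcal T$ whose control is piecewise constant, with switching points $\tau_1<\dots<\tau_s$ in $(t_0,t_1)$. One-sided values at $\tau_k$ carry the superscripts $k\pm$, and $[\,\cdot\,]^k$ is the jump at $\tau_k$. Fix also a multiplier $(\alpha,\beta,\psi,\psi_0)$ with $\alpha\ge0$, $\alpha F(p)=0$ and
$$\dot\psi=-H_x,\qquad\dot\psi_0=-H_t,\qquad H+\psi_0=0,$$
$$(\psi_0,\psi)(t_0)=-(l_{t_0},l_{x_0}),\qquad(\psi_0,\psi)(t_1)=(l_{t_1},l_{x_1}).$$
Throughout the paper the switchings are *regular* in the following sense:

* for each $t$, the minimizers of $\sigma(t)v$ over $v\in U$ form the segment $[u(t-0),u(t+0)]$;
* $D^k(H):=-\dot\sigma(\tau_k\pm0)[u]^k>0$ for $k=1,\dots,s$.

### 2.2. Critical cone and quadratic form

The *cone of endpoint variations* $\mathcal K_0$ consists of all $\bar p=(\bar t_0,\tilde x_0,\bar t_1,\tilde x_1)$ such that $K'(p)\bar p=0$ and
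$$F_i'(p)\bar p\le0,\qquad \alpha_iF_i'(p)\bar p=0\qquad\text{for all active } i.$$
It is a subspace if all active inequalities have positive multipliers, and in particular if there are only equality constraints. We write
$$E_i\bar p=\tilde x_i-\bar t_i\dot x(t_i),\qquad i=0,1,$$
$$\langle A\bar p,\bar p\rangle=\langle l_{pp}\bar p,\bar p\rangle+\sum_{i=0}^1(-1)^i\Big(2\dot\psi(t_i)\tilde x_i\bar t_i+\big(\dot\psi_0(t_i)-\dot\psi(t_i)\dot x(t_i)\big)\bar t_i^{\,2}\Big).$$

For $a\in\mathbb R^n$ and $\xi\in\mathbb R^s$, let $\bar x$ solve
$$\dot{\bar x}=f_x\bar x,\qquad[\bar x]^k=[\dot x]^k\xi_k,\qquad\bar x(t_0)=a. \tag{3}$$
Then $\bar x(t_1)=\Phi a+Y\xi$ with constant matrices $\Phi,Y$. Set
$$\mathcal I(a,\xi)=\sum_{k=1}^s\Big(D^k(H)\xi_k^2-[\dot\psi]^k(\bar x^{k-}+\bar x^{k+})\xi_k\Big)+\int_{t_0}^{t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt .$$
For $w=(\bar p,\xi)$ in $\mathcal W=\mathcal K_0\times\mathbb R^s$ define
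$$\Theta(w)=\langle A\bar p,\bar p\rangle+\mathcal I(E_0\bar p,\xi),\qquad Gw=\Phi E_0\bar p+Y\xi,\qquad Ew=E_1\bar p .$$
The critical cone and the quadratic form of Maurer, Osmolovskii (2003) are
$$\mathcal K=\{w\in\mathcal W\mid Gw=Ew\},\qquad\Omega=\Theta|_{\mathcal K}.$$
In that paper an integral cost is represented by an unessential state. We omit this state, since its variation is determined by $w$ and does not enter $\Omega$.

**THEOREM 2.1** (Milyutin, Osmolovskii, 1998; see Maurer, Osmolovskii, 2003, Theorem 3.2) *If $\Omega>0$ on $\mathcal K\setminus\{0\}$, then $\mathcal T$ is a strict strong minimum.*

### 2.3. The $Q$-test

Let $Q(t)$ be symmetric, with possible jumps at the $\tau_k$, and suppose that
$$\dot Q+f_x^TQ+Qf_x+H_{xx}=0 \tag{4}$$
between the switching points. Put
$$q_k=([\dot x]^k)^TQ^{k+}-[\dot\psi]^k,\qquad b_k=D^k(H)+q_k[\dot x]^k,$$
$$\omega_k=b_k\xi_k^2+2q_k\bar x^{k-}\xi_k+\langle[Q]^k\bar x^{k-},\bar x^{k-}\rangle,\qquad k=1,\dots,s,$$
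$$\omega_0=\langle A\bar p,\bar p\rangle+\langle Q(t_0)E_0\bar p,E_0\bar p\rangle-\langle Q(t_1)E_1\bar p,E_1\bar p\rangle .$$
Integration of $\frac d{dt}\langle Q\bar x,\bar x\rangle=-\langle H_{xx}\bar x,\bar x\rangle$ over each arc gives the $Q$-transformation
$$\mathcal I(a,\xi)+\langle Q(t_1)\bar x(t_1),\bar x(t_1)\rangle=\langle Q(t_0)a,a\rangle+\sum_{k=1}^s\omega_k . \tag{5}$$
If
$$b_k>0,\qquad b_k[Q]^k=q_k^Tq_k, \tag{6}$$
then $\omega_k=b_k^{-1}(b_k\xi_k+q_k\bar x^{k-})^2$ is a perfect square.

**DEFINITION 2.1** *The problem passes the $Q$-test if (4) has a solution for which $\omega_1,\dots,\omega_s$ are positive semidefinite forms in $(\xi_k,\bar x^{k-})$ and $\omega_0>0$ on $\mathcal K_0\setminus\{0\}$.*

The hypotheses of each of Theorems 4.1–4.7 in Maurer, Osmolovskii (2003) imply this property. For their Theorems 4.4 and 4.5, continue $Q$ to the left of $\tau_1$ by (6) and (4). Our lower bounds therefore apply to all seven theorems.

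**PROPOSITION 2.1** *Let $X$ be symmetric and let $\mathcal I(0,\xi)+\langle XY\xi,Y\xi\rangle>0$ for $\xi\ne0$. Then (4) has a solution with $Q(t_1)=X$ that satisfies (6) for all $k$. For each $a$, the left side of (5) attains its minimum $\langle Q(t_0)a,a\rangle$ at a point $\xi(a)$ depending linearly on $a$. At this point $\bar x(t_1)=\Psi a$, where $\det\Psi>0$.*

*Proof.* We construct $Q$ backwards. Suppose that it is defined on $(\tau_k,t_1]$ and satisfies (6) at all later switching points. Continue it provisionally to $[t_0,\tau_k)$ by (4), without jumps. Take $a=0$ and
$$\xi_j=0\ \ (j<k),\qquad\xi_k=1,\qquad\xi_j=-q_j\bar x^{j-}/b_j\ \ (j>k).$$
The right side of (5) equals $b_k$, so $b_k>0$. Hence (6) defines the jump at $\tau_k$, and the construction proceeds.

By (5), the minimum is attained when $\xi_k=-q_k\bar x^{k-}/b_k$ for all $k$. Thus $\Psi$ is a product of transition matrices of $\dot{\bar x}=f_x\bar x$ and of the matrices $I-[\dot x]^kq_k/b_k$. The former have positive determinants. The latter have determinants $1-q_k[\dot x]^k/b_k=D^k(H)/b_k>0$. ∎

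For a symmetric matrix $X$ put
$$\Theta_X(w)=\Theta(w)+\langle XGw,Gw\rangle-\langle XEw,Ew\rangle .$$
If $X=Q(t_1)$, then (5) reads
$$\Theta_X(w)=\omega_0+\omega_1+\dots+\omega_s\qquad\text{for all }w\in\mathcal W. \tag{7}$$

**PROPOSITION 2.2** *The problem passes the $Q$-test if and only if $\Theta_X>0$ on $\mathcal W\setminus\{0\}$ for some real symmetric $X$. In this case $\Omega>0$ on $\mathcal K\setminus\{0\}$, and $Q$ can be chosen to satisfy (6) for all $k$.*

*Proof.* Let $Q$ pass the test and put $X=Q(t_1)$. Every $b_k$ is positive. Indeed, $b_k=0$ would force $q_k=0$ by semidefiniteness, and then $b_k=D^k(H)>0$. By (7) we have $\Theta_X\ge0$. If $\Theta_X(w)=0$, then $\bar p=0$, so $\bar x^{1-}=0$, and $\omega_1=0$ gives $\xi_1=0$. Repeating the argument at $\tau_2,\dots,\tau_s$ gives $w=0$.

Conversely, let $\Theta_X>0$ on $\mathcal W\setminus\{0\}$. Taking $\bar p=0$, we see that Proposition 2.1 applies. For $\bar p\in\mathcal K_0\setminus\{0\}$ and $w=(\bar p,\xi(E_0\bar p))$, formula (7) gives $\omega_0=\Theta_X(w)>0$. Finally, $\Theta_X=\Omega$ on $\mathcal K$. ∎

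## 3. Twisted quadratic forms and a lower bound

### 3.1. The twisted forms

Assume that $\mathcal K_0$ is a subspace. Real linear maps are extended complex-linearly, and real quadratic forms are extended to Hermitian forms, without change of notation.

**DEFINITION 3.1** *For $|z|=1$ put*
$$\mathcal K(z)=\{w\in\mathcal W\otimes\mathbb C\mid Gw=zEw\},\qquad\Omega_z=\Theta|_{\mathcal K(z)}.$$
*Let $\nu(z)$ be the number of nonpositive eigenvalues of $\Omega_z$, and let $\nu^*=\max_{|z|=1}\nu(z)$.*

Equivalently, $\nu(z)$ is the least codimension in $\mathcal K(z)$ of a subspace on which $\Theta$ is positive definite. The hypothesis of Theorem 2.1 says that $\nu(1)=0$. The $Q$-test demands more.

**PROPOSITION 3.1** *If $\mathcal K_0$ is a subspace, then the problem passes the $Q$-test if and only if $\nu^*=0$.*

*Proof.* We have $\Theta_X=\Theta$ on every $\mathcal K(z)$. Hence the test implies $\nu^*=0$ by Proposition 2.2.

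For the converse we follow Rantzer (1996). Identify $\mathcal W$ with $\mathbb R^d$ and forms with matrices. If the test fails, the affine space of all $\Theta_X$ misses the open cone of positive definite matrices. Separation gives a real positive semidefinite $Z\ne0$ with
$$GZG^T=EZE^T,\qquad\operatorname{tr}(Z\Theta)\le0 .$$
The rows of $GZ^{1/2}$ and of $EZ^{1/2}$ have the same Gram matrix. Therefore $GZ^{1/2}=EZ^{1/2}O$ for an orthogonal matrix $O$.

Let $e_1,\dots,e_d\in\mathbb C^d$ be orthonormal eigenvectors of $O$, with eigenvalues $z_j$. The vectors $w_j=Z^{1/2}e_j$ lie in $\mathcal K(z_j)$, are not all zero, and satisfy $\sum_j\Theta(w_j)=\operatorname{tr}(Z\Theta)\le0$. Hence $\nu^*>0$. ∎

### 3.2. Extensions by auxiliary states

Objects belonging to an enlarged problem carry the superscript $e$.

**DEFINITION 3.2** *An extension of order $r$ is a problem of the form (1), (2) with state $(x,y)\in\mathbb R^{n+r}$. It has the same $f_0,f,U$, an additional equation $\dot y=g(t,x,y,u)$, and arbitrary endpoint functions $J^e,F^e,K^e$. It is supplied with an admissible trajectory that projects onto $\mathcal T$, and with a multiplier, such that:*

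*(E1) the adjoint variable of $(x,y)$ is $(\psi,0)$;*

*(E2) there is a linear map $\Lambda:\mathcal K_0\to\mathcal K_0^e$ which leaves $\bar t_0,\tilde x_0,\bar t_1,\tilde x_1$ unchanged and satisfies $\langle A^e\Lambda\bar p,\Lambda\bar p\rangle=\langle A\bar p,\bar p\rangle$.*

By (E1), the extension has the same $\sigma$, the same $D^k(H)$ and the same form $\mathcal I$, which does not involve $\bar y$.

Condition (E2) says that the original endpoint data are contained in the new ones. For example, suppose that a $C^2$ substitution $y(t_i)=h_i(p)$, valid on the reference trajectory, turns $J^e,F^e,K^e$ into $J,F,(K,0)$, and that the multipliers $\alpha,\beta$ are kept. By (E1), the first derivatives of $l^e$ with respect to $y(t_i)$ vanish. The chain rule then gives (E2) with $\Lambda\bar p=(\bar p,h_0'\bar p,h_1'\bar p)$.

The simplest instance is the *elementary extension* defined by a real $r\times(2n+2)$ matrix $P$ and a number $\rho>0$:
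$$\dot y=0,\qquad y(t_0)=Pp,\qquad J^e=J+\tfrac\rho2\,|y(t_1)-y(t_0)|^2. \tag{8}$$
The new constraint has multiplier zero. The new cost term vanishes on all admissible trajectories, so the problem is equivalent to (1), (2). In the coordinates $(w,\tilde y_1)$ on $\mathcal W^e$ we have
$$\Theta^e=\Theta(w)+\rho|\tilde y_1-P\bar p|^2,\qquad G^e=(Gw,P\bar p),\qquad E^e=(Ew,\tilde y_1). \tag{9}$$
Hence $\Omega^e$ coincides with $\Omega$, and a successful $Q$-test for (8) verifies the hypothesis of Theorem 2.1. If $\mathcal K_0$ is a subspace, then $\mathcal K^e(z)$ is isomorphic to $\mathcal K(z)$ through $\tilde y_1=z^{-1}P\bar p$, and
$$\Omega^e_z(w)=\Omega_z(w)+\rho\,|1-z|^2|P\bar p|^2. \tag{10}$$

**PROPOSITION 3.2** *Let $\mathcal K_0$ be a subspace. If an extension of order $r$ passes the $Q$-test, then $r\ge\nu^*$.*

*Proof.* By Proposition 2.2, some $\Theta^e_X$ is positive definite on the subspace $\Lambda\mathcal K_0\times\mathbb R^s$, and hence on its complexification. For $w=(\bar p,\xi)\in\mathcal K(z)$ put $w^e=(\Lambda\bar p,\xi)$. Conditions (E1) and (E2) give $\Theta^e(w^e)=\Theta(w)$.

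The $x$-component of $G^ew^e-zE^ew^e$ equals $Gw-zEw=0$. Its $y$-component vanishes on a subspace of $\mathcal K(z)$ of codimension at most $r$. On this subspace $\Theta(w)=\Theta^e_X(w^e)>0$ for $w\neq0$. Thus $\nu(z)\le r$. ∎

## 4. A common positive subspace for a circle of Hermitian forms

In this section a bar denotes complex conjugation and an asterisk denotes the conjugate transpose. Let $R=R^T$ and $S$ be real $N\times N$ matrices, and put
$$L(z)=R+zS+z^{-1}S^T,\qquad z\in\mathbb C\setminus\{0\}. \tag{11}$$
Then $L(1/z)=L(z)^T$ and $L(\bar z)=\overline{L(z)}$. On the unit circle $L(z)$ is Hermitian.

### 4.1. An intersection theorem

The Clifford torus is the set of points of $\mathbb CP^{m-1}$ whose homogeneous coordinates have equal moduli. We use the following result. See Biran, Cornea (2009, Corollaries 1.2.8, 1.2.11 and 1.2.12), Entov, Polterovich (2009), Tamarkin (2018), or Alston, Amorim (2012, Corollary 1.4).

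**THEOREM 4.1** *The image of $\mathbb RP^{m-1}$ under any Hamiltonian diffeomorphism of $\mathbb CP^{m-1}$, equipped with the Fubini–Study form, meets the Clifford torus.*

Unitary matrices act on $\mathbb CP^{m-1}$ by Hamiltonian diffeomorphisms. Consequently, *for every unitary $m\times m$ matrix $V$, the real subspace $V\mathbb R^m$ contains a vector all of whose entries have modulus one.* This is the only consequence that we need. It is trivial for $m=1$.

### 4.2. The case of simple roots

Call $L$ *simple* if $\det S\ne0$ and the polynomial $\det(zL(z))$ has $2N$ distinct roots, none equal to $\pm1$. Let $\iota(\theta)$ be the number of negative eigenvalues of $L(e^{i\theta})$.

**PROPOSITION 4.1** *Let $L$ be simple, let $L(1)>0$, and let $\iota\not\equiv0$. Then there is $c\in\mathbb R^N\setminus\{0\}$ such that*
$$c^TL(e^{i\theta})^{-1}c=\int_0^{2\pi}\frac{\iota(\theta')-\iota(\theta)}{|e^{i\theta'}-e^{i\theta}|^2}\,d\theta' \tag{12}$$
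*whenever $L(e^{i\theta})$ is invertible.*

The integrand vanishes near $\theta'=\theta$, so the integral is an ordinary one.

*Proof.* At a simple root the kernel of $L$ is one-dimensional. The inverse $L^{-1}$ has a simple pole there, and the columns of its residue lie in this kernel.

*Step 1: roots on the circle.* At such a root exactly one eigenvalue of $L(e^{i\theta})$ vanishes, and it does so with nonzero derivative. Since $L(e^{-i\theta})=\overline{L(e^{i\theta})}$, these roots form pairs $e^{\pm i\theta_j}$, $j=1,\dots,m$, with opposite crossing directions. We have $m\ge1$ because $L(1)>0$ and $\iota\not\equiv0$.

Choose the sign of $\theta_j$ so that the eigenvalue increases at $\theta_j$. Then $\iota$ jumps by $-1$ at $\theta_j$ and by $+1$ at $-\theta_j$. For a suitably scaled null vector $v_j$ of $L(e^{i\theta_j})$, the spectral decomposition gives
$$L(e^{i\theta})^{-1}=\frac{v_jv_j^*}{\theta-\theta_j}+O(1)\ \text{ near }\theta_j,\qquad L(e^{i\theta})^{-1}=-\frac{\bar v_jv_j^T}{\theta+\theta_j}+O(1)\ \text{ near }-\theta_j. \tag{13}$$
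Define $\Gamma:\mathbb R^N\to\mathbb C^m$ by $\Gamma c=(v_1^*c,\dots,v_m^*c)$.

*Step 2: roots off the circle.* The set of roots is invariant under $z\mapsto1/z$, so exactly $N-m$ roots lie in the open unit disc. Let $\mathcal C$ consist of those $c\in\mathbb R^N$ for which $c^Tv=0$ for all null vectors $v$ at these roots. A real root imposes one real linear condition, and a conjugate pair imposes at most two. Hence $\dim\mathcal C\ge m$.

For $c,d\in\mathcal C$ consider the rational function
$$\varphi_{cd}(z)=c^TL(z)^{-1}d .$$
It vanishes at $0$ and $\infty$, because $S$ is invertible. It has no poles in the open disc, by the definition of $\mathcal C$. It has no poles outside the closed disc either, because $\varphi_{cd}(1/z)=\varphi_{dc}(z)$.

*Step 3: partial fractions.* Put $\gamma_j=\overline{(\Gamma c)_j}\,(\Gamma d)_j$. With $z=e^{i\theta}$ we have
$$\cot\frac{\theta-\theta'}2=i\,\frac{z+e^{i\theta'}}{z-e^{i\theta'}}.$$
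By (13), the function
$$\varphi_{cd}(e^{i\theta})-\frac12\sum_{j=1}^m\Big(\gamma_j\cot\frac{\theta-\theta_j}2-\bar\gamma_j\cot\frac{\theta+\theta_j}2\Big)$$
is rational in $z$ and has no poles on the Riemann sphere. It is therefore constant. Its values at $0$ and $\infty$ are the opposite numbers $\pm\frac i2\sum_j(\gamma_j-\bar\gamma_j)$, so both are zero. For all $c,d\in\mathcal C$ we obtain
$$\operatorname{Im}\,(\Gamma c)^*\Gamma d=0, \tag{14}$$
$$\varphi_{cc}(e^{i\theta})=\frac12\sum_{j=1}^m|(\Gamma c)_j|^2\Big(\cot\frac{\theta-\theta_j}2-\cot\frac{\theta+\theta_j}2\Big). \tag{15}$$

*Step 4: equal weights.* If $c\in\mathcal C$ and $\Gamma c=0$, then (15) gives $c^TL(1)^{-1}c=0$, whence $c=0$. Thus $\Gamma\mathcal C$ is a real subspace of $\mathbb C^m$ of dimension at least $m$.

Choose $m$ vectors in it that are orthonormal for the real part of the Hermitian product. By (14) they are the columns of a unitary matrix $V$, and $V\mathbb R^m\subset\Gamma\mathcal C$. Theorem 4.1 now yields $c\in\mathcal C$ with $|(\Gamma c)_j|=1$ for all $j$.

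For this $c$, the weights in (15) are the absolute values of the jumps of $\iota$. Fix $\theta$ with $L(e^{i\theta})$ invertible, and put $\chi(\theta')=\iota(\theta')-\iota(\theta)$. This step function vanishes near both ends of $[\theta,\theta+2\pi]$. Integration by parts gives
$$\varphi_{cc}(e^{i\theta})=-\frac12\int_\theta^{\theta+2\pi}\cot\frac{\theta-\theta'}2\,d\chi(\theta')=\int_\theta^{\theta+2\pi}\frac{\chi(\theta')\,d\theta'}{4\sin^2\frac{\theta-\theta'}2}.$$
This is (12). ∎

### 4.3. The min–max theorem

**THEOREM 4.2** *Let $L$ have the form (11) and let $L(1)>0$. Let $\nu$ be the largest number of nonpositive eigenvalues of $L(z)$ for $|z|=1$. Then there is a subspace $\mathcal V\subset\mathbb R^N$ of codimension $\nu$ such that $L(z)$ is positive definite on $\mathcal V\otimes\mathbb C$ for all $|z|=1$. No subspace of smaller codimension has this property.*

*Proof.* The last assertion is clear, and so is the case $\nu=0$. The restriction of $L$ to a real subspace again has the form (11) and is positive definite at $z=1$. By induction it is enough to find, for $\nu\ge1$, a real hyperplane on whose complexification every $L(z)$ has at most $\nu-1$ nonpositive eigenvalues.

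Order eigenvalues increasingly. By compactness there is $\varepsilon>0$ such that $L(1)>3\varepsilon I$ and, if $\nu<N$, the $(\nu+1)$-st eigenvalue of $L(z)$ exceeds $3\varepsilon$ on the whole circle.

The pairs $(R,S)$ for which $L$ is not simple form an algebraic set. This set is proper, as $S=I$, $R=\operatorname{diag}(3,4,\dots,N+2)$ shows. A small perturbation of $L-2\varepsilon I$ therefore gives a simple $\tilde L$ with
$$L(z)-3\varepsilon I\le\tilde L(z)\le L(z)-\varepsilon I,\qquad|z|=1. \tag{16}$$
Then $\tilde L(1)>0$, and the index function $\iota$ of $\tilde L$ has maximum $\nu$. Take $c$ from Proposition 4.1 for $\tilde L$, and let $\mathcal H=\{v\in\mathbb C^N\mid c^Tv=0\}$.

We claim that $\tilde L(e^{i\theta})$ has at most $\nu-1$ negative eigenvalues on $\mathcal H$. By continuity it suffices to consider those $\theta$ at which $\tilde L(e^{i\theta})$ is invertible. If $\iota(\theta)<\nu$, there is nothing to prove.

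Let $\iota(\theta)=\nu$. The integrand in (12) is then nonpositive everywhere and negative near $\theta'=0$. Hence $g=\tilde L(e^{i\theta})^{-1}c$ satisfies
$$g^*\tilde L(e^{i\theta})g=c^T\tilde L(e^{i\theta})^{-1}c<0 .$$
The hyperplane $\mathcal H$ is the orthogonal complement of $g$ with respect to the form $\tilde L(e^{i\theta})$. By the law of inertia, this form has exactly $\nu-1$ negative eigenvalues on $\mathcal H$. The claim follows.

By the right inequality in (16), $L(z)$ has at most $\nu-1$ nonpositive eigenvalues on $\mathcal H$. ∎

The assumption $L(1)>0$ cannot be replaced by positivity of the mean value $R$. Let $S$ be the nilpotent Jordan block of size 4 and let $R=\kappa I$, $\kappa=2\cos(2\pi/5)$. Each $L(z)$ has one negative eigenvalue and the null vector $\big((-z)^{-k}\sin(2\pi k/5)\big)_{k=1}^4$. A hyperplane on which all $L(z)$ are nonnegative must contain all these null vectors, but they span $\mathbb C^4$. By compactness there is still no such hyperplane for slightly larger $\kappa$, although then $\nu=1$.

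## 5. The least number of auxiliary states

### 5.1. General boundary conditions

We shall use Finsler's lemma in the following form. Let $a_z,b_z$ be quadratic forms on a closed finite-dimensional cone, depending continuously on $z$ in a compact set. Suppose that $b_z\ge0$, and that $a_z(w)>0$ whenever $w\neq0$ and $b_z(w)=0$. Then, for all large $\mu$, the forms $a_z+\mu b_z$ are positive at all nonzero points of the cone. This follows from the compactness of the unit sphere.

The spaces $\mathcal K(z)$ vary with $z$, and their dimension may jump. The next proposition replaces them by a fixed space, without any controllability assumption.

**PROPOSITION 5.1** *Let $\mathcal K_0$ be a subspace and let $\nu(1)=0$. For all large $\mu$, the formula*
$$\langle L(z)\bar p,\bar p\rangle=\min_{\xi\in\mathbb C^s}\Big(\Theta(w)+\mu|Gw-zEw|^2\Big),\qquad w=(\bar p,\xi), \tag{17}$$
*defines a family of the form (11) on $\mathcal K_0\otimes\mathbb C$. Moreover, $L(1)>0$, and for $|z|=1$ the number of nonpositive eigenvalues of $L(z)$ lies between $\nu(z)$ and $\nu^*$.*

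*Proof.* Denote the form in parentheses by $\Theta_{\mu,z}$. It equals $\Theta$ on $\mathcal K(z)$, so it has at least $\nu(z)$ nonpositive eigenvalues.

Fix $z_0$ on the circle. Take a maximal positive subspace of $\Omega_{z_0}$ and add to it a complement of $\mathcal K(z_0)$ in $\mathcal W\otimes\mathbb C$. The sum has codimension $\nu(z_0)$. By Finsler's lemma, $\Theta_{\mu,z_0}$ is positive definite on it for some $\mu$. This persists for $z$ near $z_0$ and for all larger $\mu$. A finite covering of the circle shows that, for large $\mu$, every $\Theta_{\mu,z}$ has at most $\nu^*$ nonpositive eigenvalues, and that $\Theta_{\mu,1}$ is positive definite.

The matrix of $\Theta_{\mu,z}$ is
$$\Theta+\mu\,(G^TG+E^TE-zG^TE-z^{-1}E^TG).$$
Since $Ew$ does not depend on $\xi$, its $(\xi,\xi)$-block $M$ is independent of $z$. This block is positive definite because $\Theta_{\mu,1}$ is. The $(\xi,\bar p)$-block is $C_0+zC_1$ with real $C_0,C_1$, and the $(\bar p,\bar p)$-block has the form (11).

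The matrix $L(z)$ is the Schur complement of $M$. It is obtained from the $(\bar p,\bar p)$-block by subtracting
$$(C_0^T+z^{-1}C_1^T)M^{-1}(C_0+zC_1),$$
so it too has the form (11). It has as many nonpositive eigenvalues as $\Theta_{\mu,z}$. ∎

We can now prove the main result.

**THEOREM 5.1** *Under the assumptions of Section 2.1, let $\mathcal K_0$ be a subspace and let $\Omega$ be positive definite on $\mathcal K$. Then:*

*(a) no extension of order less than $\nu^*$ passes the $Q$-test;*

*(b) there is a real $\nu^*\times(2n+2)$ matrix $P$ such that, for all large $\rho$, the elementary extension (8) passes the $Q$-test with the jump conditions (6).*

*Proof.* Assertion (a) is Proposition 3.2.

To prove (b), apply Theorem 4.2 to the family (17). We obtain a subspace $\mathcal V\subset\mathcal K_0$ of codimension $\nu^*$ on whose complexification all $L(z)$ are positive definite. Choose $P$ with $\mathcal K_0\cap\ker P=\mathcal V$.

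If $\bar p\ne0$ and $|1-z|^2|P\bar p|^2=0$, then either $z=1$ or $\bar p\in\mathcal V\otimes\mathbb C$. In both cases $\langle L(z)\bar p,\bar p\rangle>0$. Finsler's lemma gives, for all large $\rho$,
$$\langle L(z)\bar p,\bar p\rangle+\rho|1-z|^2|P\bar p|^2>0\qquad(|z|=1,\ \bar p\ne0).$$

Let $w=(\bar p,\xi)\in\mathcal K(z)\setminus\{0\}$. By (17), $\Omega_z(w)\ge\langle L(z)\bar p,\bar p\rangle$. If $\bar p\ne0$, then $\Omega_z^e(w)>0$ by (10). If $\bar p=0$, then $Gw=Ew=0$, so $w\in\mathcal K(1)$ and $\Omega_z^e(w)=\Theta(w)>0$.

Thus all twisted forms of the extension are positive definite. Propositions 3.1 and 2.2, applied to the extension, complete the proof. ∎

In view of (9), it follows for a subspace $\mathcal K_0$ that $\Omega$ is positive definite if and only if some elementary extension of order $\nu^*$ passes the $Q$-test.

### 5.2. Bounds in terms of the state dimension

Call the boundary conditions *separated* if $J=J_0(t_0,x(t_0))+J_1(t_1,x(t_1))$ and each component of $F$ and $K$ involves only one endpoint. Call them *periodic* if $t_0,t_1$ are fixed and the only other endpoint constraint is $x(t_1)=x(t_0)$.

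**THEOREM 5.2** *Under the assumptions of Theorem 5.1:*

*(a) $\nu^*\le n$;*

*(b) for separated boundary conditions, $\nu^*=0$;*

*(c) for periodic boundary conditions, $\nu^*\le2\lfloor n/2\rfloor$.*

*Proof.* (a) The condition $Ew=0$ defines a subspace of codimension at most $n$ in $\mathcal K(z)$. This subspace lies in $\mathcal K(1)$, so $\Theta$ is positive definite on it.

(b) Both $\mathcal K_0$ and the form $A$ split into an initial and a terminal part. Multiplication of $(\bar t_1,\tilde x_1)$ by $z$ therefore maps $\mathcal K(z)$ onto $\mathcal K(1)$ and preserves $\Theta$.

(c) We must show that $\nu^*=n$ forces $n$ to be even. Here $\bar p=(0,a,0,a)$, so the matrices $L(z)=R+zS+z^{-1}S^T$ in (17) have size $n$.

First we compute $S$. Since $M>0$, Proposition 2.1 applies with $X=\mu I$. Writing $\xi=\xi(a)+\eta$, we get
$$\Theta_{\mu,z}(w)=\langle A\bar p,\bar p\rangle+\langle Q(t_0)a,a\rangle+\mu|a|^2-2\mu\operatorname{Re}\langle\Psi a,za\rangle+\langle M\eta,\eta\rangle-2\mu\operatorname{Re}\langle Y\eta,za\rangle .$$
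The minimum of the last two terms over $\eta$ does not depend on $z$, as the substitution $\eta\mapsto z\eta$ shows. Hence $S=-\mu\Psi^T$, and $\det S$ has the sign $(-1)^n$.

Now let $\nu(z_0)=n$. Then $L(z_0)\le0$ by Proposition 5.1. For real $a\ne0$ we obtain
$$2(1-\operatorname{Re}z_0)\,a^TSa=a^TL(1)a-a^TL(z_0)a>0 .$$
Thus all real eigenvalues of $S$ are positive, and $\det S>0$. So $n$ is even. ∎

Section 6 shows that these bounds are attained for every $n$. If $\mathcal K_0$ is not a subspace, we have no exact formula, but the classical bound remains valid.

**PROPOSITION 5.2** *Let $\Omega>0$ on $\mathcal K\setminus\{0\}$, where $\mathcal K_0$ need not be a subspace. Then the elementary extension of order $n$ with $P=E_1$ passes the $Q$-test for large $\rho$.*

*Proof.* By Finsler's lemma, $\Theta(w)+\mu|Gw-Ew|^2>0$ on $\mathcal W\setminus\{0\}$ for some $\mu$. Let $X$ be the matrix of the form $\mu|x-y|^2$. By (9),
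$$\Theta_X^e=\Theta(w)+\mu|Gw-Ew|^2+(\rho-\mu)|\tilde y_1-Ew|^2 .$$
For $\rho>\mu$, Proposition 2.2 applies. ∎

## 6. Examples

Let $O$ be an orthogonal and $C$ a symmetric $n\times n$ matrix. On the fixed interval $[t_0,t_1]=[\frac12,n+\frac12]$ consider the problem with scalar control
$$\text{minimize}\quad-\frac12\langle Cx(t_0),x(t_0)\rangle+\frac1{2\pi}\int_{t_0}^{t_1}u\sin\pi t\,dt \tag{18}$$
subject to
$$\dot x=B(t)u-d,\qquad|u|\le1,\qquad x(t_1)=Ox(t_0). \tag{19}$$
Here $B$ is a polynomial with $B(k)=\frac12(-1)^{k+1}e_k$ for $k=1,\dots,n$, where the $e_k$ are the standard basis vectors. Put
$$\hat u(t)=-\operatorname{sign}\sin\pi t,\qquad d=\frac1n\int_{t_0}^{t_1}B\hat u\,dt .$$

The control $\hat u$ and the initial value $x(t_0)=0$ define an admissible trajectory $\mathcal T$ with $\tau_k=k$. It is an extremal with $\psi=0$ and $\sigma(t)=\sin(\pi t)/2\pi$. The multiplier is unique, since $\psi$ must be constant and satisfy $\psi B(k)=0$ for all $k$. We find
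$$[u]^k=2(-1)^{k+1},\qquad[\dot x]^k=e_k,\qquad D^k(H)=1 .$$
With $a=\bar x(t_0)$ this gives $\Theta=|\xi|^2-\langle Ca,a\rangle$, $Gw=a+\xi$ and $Ew=Oa$. Therefore
$$\Omega_z=|(zO-I)a|^2-\langle Ca,a\rangle,\qquad a\in\mathbb C^n. \tag{20}$$

### 6.1. Antiperiodic boundary conditions

Let $0\le r\le n$, $O=-I$ and $C=\operatorname{diag}(I_r,-I_{n-r})$. Then $\Omega_z=|1+z|^2|a|^2-\langle Ca,a\rangle$. Since $\Omega_1\ge3|a|^2$, the trajectory is a strict strong minimum. On the other hand, $\nu^*=\nu(-1)=r$. Thus every number from $0$ to $n$ occurs, and the $Q$-test can fail already for one state and one switching.

For $r=n$, the obstruction persists even for discontinuous verification functions and nonlinear constant states $y=h(x(t_0))$.

**PROPOSITION 6.1** *Let $O=-I$ and $C=I$, and let $h:\mathbb R^n\to\mathbb R^{n-1}$ be continuous. There are no real functions $V_0,V_1$ with both of the following properties:*

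*(i) $V_1(x(t_1),y)-V_0(x(t_0),y)+\int_{t_0}^{t_1}\sigma(u-\hat u)\,dt\ge0$ for all $y$ near $h(0)$ and all solutions of the state equation near $\mathcal T$ with $|u|\le1$;*

*(ii) $-\frac12|a|^2\ge V_1(-a,h(a))-V_0(a,h(a))$ for all small $a$.*

These are the two inequalities whose sum would verify the optimality of $\mathcal T$.

*Proof.* By the Borsuk–Ulam theorem, there are arbitrarily small $a\ne0$ with $h(a)=h(-a)=:y$. The control $\hat u$ returns every initial state to itself, so (i) gives $V_1(\pm a,y)\ge V_0(\pm a,y)$. Adding (ii) for $a$ and for $-a$ now gives $-|a|^2\ge0$, a contradiction. ∎

### 6.2. Periodic boundary conditions

Let $r=2\lfloor n/2\rfloor$, $O=\operatorname{diag}(-I_r,I_{n-r})$ and $C=-O$. By (20), $\nu(1)=0$ and $\nu(-1)=r$.

Since $\det O=1$, there is a smooth path $T(t)$ of orthogonal matrices with $T(t_0)=I$ and $T(t_1)=O^{-1}$. In the variable $T(t)x$ the boundary condition becomes periodic, while (20) is unchanged. Hence the bound in Theorem 5.2(c) is attained.

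### 6.3. One auxiliary state for many rotating blocks

Let $n=2m$, $\vartheta_j=j\pi/(m+1)$ and $\delta=\pi/(4m+4)$. Let $O$ be block diagonal, with planar rotations through $\vartheta_1,\dots,\vartheta_m$, and let $C=(2-2\cos\delta)I$. The form (20) has the matrix
$$L(z)=2\cos\delta\cdot I-zO-z^{-1}O^T .$$
Its eigenvalues at $z=e^{i\theta}$ are $2(\cos\delta-\cos(\theta\pm\vartheta_j))$. The arcs $|\theta\pm\vartheta_j|\le\delta$ are pairwise disjoint and do not contain $\theta=0$. Thus $\nu(1)=0$ and $\nu^*=1$.

The twisted forms split into $m$ independent blocks, and each block alone has $\nu^*=1$. By (10), an elementary extension that copies individual coordinates must copy at least one from every block. Nevertheless, the single state
$$y=x_1(t_0)+x_3(t_0)+\dots+x_{n-1}(t_0)$$
suffices.

Indeed, $L$ is simple and all its roots lie on the circle. Its eigenvalues cross zero with slopes $\pm2\sin\delta$. The vector $c=e_1+e_3+\dots+e_{n-1}$ has scalar products of equal modulus with all unit eigenvectors of $O$. The weights in (15) are therefore equal, and (12) holds up to a positive factor.

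As in the proof of Theorem 4.2, $L(z)$ is then positive definite on $\{c^Ta=0\}$ in the interior of each arc. At the ends of the arcs, $L(z)$ is positive semidefinite, and its one-dimensional kernel is not contained in this hyperplane. Elsewhere $L(z)$ is positive definite. By Finsler's lemma, (10) and Proposition 3.1, the extension passes the $Q$-test for large $\rho$. The matrix $Q$ has size $n+1$ instead of $2n$.

## 7. Conclusion

For normal bang–bang extremals with regular switchings, a subspace of endpoint variations and a positive definite quadratic form, we have measured exactly how far the $Q$-test falls short of the second order condition that it is meant to verify. The shortfall is $\nu^*$ auxiliary states. No extension in the sense of Definition 3.2 succeeds with fewer, and this many constant states are enough. In particular, the test needs no improvement for separated boundary conditions, whereas for general mixed conditions $n$ auxiliary states can be indispensable.

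Two questions remain open here. The existence proof for $P$ is topological: any candidate can be checked by the $Q$-test, but we give no efficient method for finding one. Also, when $\mathcal K_0$ is not a subspace, we have only the upper bound of Proposition 5.2.
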